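\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A Sharp Speed Limit for Computing Free Additive Convolutions\\ of Jacobi-Type Measures via Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best exponential rate that quadrature can achieve in the computation of a free additive convolution $\mu_1\boxplus\mu_2$. We consider inputs with invertible Cauchy transforms and with densities comparable to Jacobi weights with exponents in $(-1,1)$. If $\mu_k$ is replaced by the best probability measure with $N$ atoms in its support, and the other input is kept, the Wasserstein error of the result is $\rho_k^{-2N+o(N)}$, where $\rho_k$ is a conformal invariant of the pair. Our main result is the inequality $\rho_1^{-2}+\rho_2^{-2}\ge 2/3$, with equality only for two arcsine distributions of equal width. Hence for every such pair, however smooth, one of the two errors is at least $3^{-N-o(N)}$. The constant $3$ is sharp, and the bound fails without invertibility.
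\end{abstract}

\section{Introduction}

The free additive convolution $\mu_1\boxplus\mu_2$ describes the eigenvalues of the sum of two large symmetric matrices in generic relative position. It can be computed from the Cauchy transforms of $\mu_1$ and $\mu_2$, and these are commonly evaluated by quadrature. This amounts to replacing an input by a measure with $N$ atoms. As an example, let both inputs be the semicircle distribution. Replacing one of them by its $N$-point Gauss rule changes the result by about $2^{-N}$. For two arcsine distributions the change is about $3^{-N}$.

One might expect better rules, or more favorable inputs, to give arbitrarily fast rates. In the classical convolution of a compactly supported measure with a Gaussian, for instance, Gauss quadrature converges faster than any exponential. We show that free convolution behaves differently. For Jacobi-type inputs with invertible Cauchy transforms, the rate of the arcsine example cannot be exceeded for both inputs at once.

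\paragraph{Related literature.}
Olver and Nadakuditi~\cite{ON} compute free convolutions by inverting Cauchy transforms. Cortinovis and Ying~\cite{CY} do so with contour integrals and the trapezoidal rule, assuming that the Cauchy transforms of the inputs are invertible. They prove exponential upper bounds for the quadrature errors under analyticity assumptions. Chen and Olver~\cite{CO} bound the number of inverses of a Cauchy transform. We know of no earlier lower bounds for this problem.

The rate of best rational approximation of a Cauchy transform on a prescribed set is given by a condenser capacity, by a theorem of Gonchar~\cite{Gonchar}. Transplanting Gauss rules by conformal maps was developed by Hale and Trefethen~\cite{HT}. Section~\ref{sec:rate} adapts these two ideas to free convolution, using the regularity theory of Bao, Erd\H{o}s and Schnelli~\cite{BES}. An upper stability bound near a pair of semicircles appears in~\cite[Section~4.2]{CL}. Bauer~\cite{Bauer} used the Grunsky inequalities to characterize invertible Cauchy transforms. We use them to bound the conformal invariant that governs the rate.

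\paragraph{Contributions.}
We work under Assumptions~\ref{ass}: the Cauchy transforms are invertible, and the densities are comparable to Jacobi weights with exponents in $(-1,1)$. Quadrature rules have positive weights with sum one and nodes in the support.
\begin{itemize}
\item The smallest error caused by discretizing $\mu_k$ with $N$ nodes is $\rho_k^{-2N+o(N)}$ (Theorem~\ref{thm:rate}). The same lower bound holds for deterministic algorithms that read $2N$ linear functionals of $\mu_k$, in the worst case over small smooth perturbations of $\mu_k$ (Theorem~\ref{thm:linear}).
\item Our main result is the sharp inequality $\rho_1^{-2}+\rho_2^{-2}\ge2/3$ (Theorem~\ref{thm:main}). However $2N$ nodes are divided between the inputs, one of the two discretization errors is at least $3^{-N-o(N)}$ (Corollary~\ref{cor:limit}).
\item The constant $3$ cannot be lowered, even for analytic densities with square-root behavior at the boundary. Without invertibility, a faster rate is possible (Section~\ref{sec:examples}).
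\end{itemize}
Thus the invertibility assumption on which the method of~\cite{CY} relies also limits how far its quadrature step can be improved.

\paragraph{Outline.}
Section~\ref{sec:prelim} defines $\rho_1$ and $\rho_2$. Section~\ref{sec:rate} identifies the optimal rate, and Section~\ref{sec:main} proves the universal bound. Examples are in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}. Two lemmas are proved in the appendices.

\section{Preliminaries on free convolution}\label{sec:prelim}

\paragraph{Notation.}
The inputs are probability measures $\mu_k$ with supports $I_k=[a_k,b_k]$, $k=1,2$, and $\mu=\mu_1\boxplus\mu_2$. We write $G_\nu(z)=\int(z-x)^{-1}\dd\nu(x)$ for the Cauchy transform. The R-transform $R_\nu(w)=G_\nu^{-1}(w)-1/w$ is analytic near $0$ and additive under $\boxplus$. We abbreviate $G_k=G_{\mu_k}$, $G=G_\mu$, $F_k=1/G_k$ and $F=1/G$. The Joukowski map
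\[
J_{[a,b]}(v)=\frac{b-a}{4}\Big(v+\frac1v\Big)+\frac{a+b}{2}
\]
takes the unit disk $\D$ conformally onto the complement of $[a,b]$ in $\C\cup\{\infty\}$. We put $J_k=J_{I_k}$. The open ellipse with foci $\pm1$ and sum of semiaxes $\rho$ is $E_\rho$. The Chebyshev polynomials are $T_j$, and $d_W$ is the $1$-Wasserstein distance.

\subsection{The class of input measures}

\begin{assumptions}\label{ass}
For $k=1,2$:
\begin{itemize}
\item[(i)] The density of $\mu_k$ lies between two positive multiples of $(x-a_k)^{p_k}(b_k-x)^{q_k}$ on $I_k$, for some $p_k,q_k\in(-1,1)$.
\item[(ii)] $G_k$ is invertible, that is, injective on $\C\cup\{\infty\}\setminus I_k$.
\end{itemize}
\end{assumptions}

These hold for the semicircle, uniform and arcsine distributions, and for the Marchenko--Pastur distributions with parameter in $(0,1)$. Condition (ii) is the one in~\cite{CY}. Condition (i) is taken from~\cite{BES}. Compared with~\cite{CY}, it requires no smoothness, but it excludes interior zeros and exponents $\ge1$.

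\subsection{Subordination}

We use the following known facts; see~\cite{BB} and~\cite[Theorem~2.2, Propositions~2.5--2.6, Lemmas~3.2, 3.10 and 3.12]{BES}.

\begin{theorem}\label{thm:sub}
Assume \textup{(i)}. The support of $\mu$ is an interval $[a,b]$, and $\mu$ has a continuous density that is positive on $(a,b)$. There are unique analytic functions $\omega_k(z)=z+O(1)$ on $\C\setminus[a,b]$, preserving the upper and lower half-planes, such that
\begin{equation}\label{eq:sub}
F(z)=F_1(\omega_1(z))=F_2(\omega_2(z))=\omega_1(z)+\omega_2(z)-z .
\end{equation}
The function $\omega_k$ extends continuously to each side of $[a,b]$, and its values stay at a positive distance from $I_k$. Moreover,
\begin{equation}\label{eq:nev}
F_k(z)=z-m_k-\int\frac{\dd\sigma_k(x)}{z-x},
\end{equation}
where $m_k$ is real and $\sigma_k$ is a finite positive measure with support $I_k$.
\end{theorem}

In particular $\omega_k(a)<a_k$ and $\omega_k(b)>b_k$. We put $J=J_{[a,b]}$, $\mathcal G=G\circ J$ and $u_k=\omega_k\circ J$. The next lemma is close to results in~\cite{ON,BES}; a proof is in Appendix~\ref{app:A}.

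\begin{lemma}\label{lem:boundary}
Under Assumptions~\ref{ass}, the functions $\mathcal G,u_1,u_2$ extend to injective meromorphic functions on a disk of radius larger than $1$. Moreover,
\begin{equation}\label{eq:edge}
\frac1{F_1'(\omega_1(z))}+\frac1{F_2'(\omega_2(z))}=1\qquad\text{for }z\in\{a,b\}.
\end{equation}
\end{lemma}

So $u_k(\partial\D)$ is an analytic Jordan curve, symmetric about the real axis. Its interior $\Omega_k$ contains $I_k$.

\begin{definition}\label{def:rho}
We denote by $\rho_k>1$ the number for which there is a conformal map $\varphi_k:\Omega_k\to E_{\rho_k}$, real and increasing on the real axis, with $\varphi_k(I_k)=[-1,1]$.
\end{definition}

There is exactly one such number. Indeed, $I_k$ is a hyperbolic geodesic segment of $\Omega_k$, and the hyperbolic length of $[-1,1]$ in $E_\rho$ decreases continuously from $\infty$ to $0$. The ring $\Omega_k\setminus I_k$ is conformally equivalent to the annulus $1<|z|<\rho_k$. By reflection, $\varphi_k$ extends analytically across $\partial\Omega_k$.

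\section{The optimal rate of quadrature}\label{sec:rate}

In this section Assumptions~\ref{ass} hold. We discretize $\mu_1$; the statements for $\mu_2$ are symmetric. For a probability measure $\nu$ on $I_1$, put
\[
\Delta_j(\nu)=\int T_j(\varphi_1(x))\,\dd(\nu-\mu_1)(x).
\]
Free convolution with $\mu_2$ damps the $j$-th of these moments by about $\rho_1^{-j}$, in the following sense.

\begin{proposition}\label{prop:stab}
Let $1<\rho_-<\rho_1<\rho_+$. There are $c,C>0$ such that, for every probability measure $\nu$ on $I_1$,
\[
c\,\sup_j|\Delta_j(\nu)|\rho_+^{-j}\le d_W(\nu\boxplus\mu_2,\mu)\le C\sup_j|\Delta_j(\nu)|\rho_-^{-j}.
\]
\end{proposition}

\begin{proof}
All three quantities are weakly continuous in $\nu$ and vanish only at $\nu=\mu_1$. For the middle one, this uses the additivity of the R-transform. By compactness, it suffices to treat $\nu$ in a weak neighborhood of $\mu_1$.

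Fix $\rho'\in(\rho_-,\rho_1)$. Choose $s_0>1$ so close to $1$ that Lemma~\ref{lem:boundary} applies near $s_0\overline\D$ and $V=u_1(s_0\overline\D)$ is disjoint from $\varphi_1^{-1}(\overline{E_{\rho'}})$. We may assume that $\varepsilon=\max_V|G_\nu-G_1|$ is small. Fix $1<s_2<s_1<s_0$, and write $\tilde\mu=\nu\boxplus\mu_2$ and $\tilde G=G_{\tilde\mu}$.

\emph{Step 1: the perturbed R-transform.}
Recall that $G_1\circ u_1=\mathcal G$. By Rouch\'e's theorem, for $|v|\le s_1$ the equation $G_\nu(u_1(v'))=\mathcal G(v)$ has a unique solution in $|v'|<s_0$. It is analytic in $v$, and $v'=v+O(\varepsilon)$. Put $\delta(v)=u_1(v')-u_1(v)$. Near $0$ we have $\delta=(R_\nu-R_{\mu_1})\circ\mathcal G$, so $\delta$ has no pole. It is $O(\varepsilon)$ on $|v|=s_1$, hence also inside. With $Z=J+\delta$,
\begin{equation}\label{eq:pert}
G_\nu(u_1+\delta)=\mathcal G\ \text{ on } s_1\D,\qquad \tilde G\circ Z=\mathcal G\ \text{ near }0 .
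\end{equation}

\emph{Step 2: the perturbed support and density.}
By Rouch\'e's theorem, $Z'$ has exactly two zeros $v_\pm=\pm1+O(\varepsilon)$ in $|v|\le s_2$. They are real by symmetry. Let $\tilde a=Z(v_-)=a+O(\varepsilon)$, $\tilde b=Z(v_+)=b+O(\varepsilon)$ and $\ell=(b-a)/4$. The function
\[
Q(v)=\frac{v^2(Z(v)-\tilde a)(Z(v)-\tilde b)}{\ell^2(v-v_+)^2(v-v_-)^2}
\]
is analytic in $|v|\le s_2$. It equals $1+O(\varepsilon)$ on the boundary, hence also inside. Therefore
\[
\tilde v(v)=\frac{(\tilde b-\tilde a)\,v/2}{v\big(Z(v)-\frac{\tilde a+\tilde b}2\big)+\ell(v_+-v)(v-v_-)\sqrt{Q(v)}}=v+O(\varepsilon)
\]
is analytic there. By the quadratic formula, $\tilde J\circ\tilde v=Z$, where $\tilde J=J_{[\tilde a,\tilde b]}$. The inverse $\tilde v^{-1}(v)=v+O(\varepsilon)$ exists near $\overline\D$.

By~\eqref{eq:pert} and analytic continuation, $\tilde G\circ\tilde J=\mathcal G\circ\tilde v^{-1}=\mathcal G+O(\varepsilon)$ on $\D$. By Stieltjes inversion, $\tilde\mu$ is supported in $[\tilde a,\tilde b]$, and the densities $\tilde f$ of $\tilde\mu$ and $f$ of $\mu$ satisfy
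\begin{equation}\label{eq:density}
\tilde f(\tilde J(e^{i\tau}))=f(J(e^{i\tau}))+O(\varepsilon)\quad\text{uniformly in }\tau .
\end{equation}
Hence $d_W(\tilde\mu,\mu)=O(\varepsilon)$.

\emph{Step 3: the upper bound.}
For $z\in V$, the function $y\mapsto 1/(z-\varphi_1^{-1}(y))$ is analytic and uniformly bounded in $E_{\rho'}$. Its Chebyshev coefficients are therefore $O(\rho'^{-j})$~\cite[Theorem~8.1]{ATAP}. Integrating its Chebyshev series gives
\[
\varepsilon\le C\sum_j|\Delta_j|\rho'^{-j}\le C'\sup_j|\Delta_j|\rho_-^{-j}.
\]

\emph{Step 4: the lower bound.}
Choose $s<1$ so that $\varphi_1$ is analytic on and inside $\Gamma=u_1(s\partial\D)$, with values in $E_{\rho_+}$. Let $|v|=s$ and $z=J(v)$. For small $\varepsilon$, Step~2 gives $\tilde G(z+\delta(v))=G(z)$. Also $G'(z)\neq0$, and $\tilde G$ is uniformly close to $G$ near $z$. Hence
\[
|\delta(v)|\le C|\tilde G(z+\delta(v))-\tilde G(z)|=C|G(z)-\tilde G(z)|\le C'd_W(\tilde\mu,\mu).
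\]
The last step holds because $z$ stays away from an interval containing both supports. By~\eqref{eq:pert}, $G_1(u_1)-G_\nu(u_1)=G_\nu(u_1+\delta)-G_\nu(u_1)$. So $|G_\nu-G_1|\le Cd_W(\tilde\mu,\mu)$ on $\Gamma$. We conclude from
\[
\Delta_j=\frac1{2\pi i}\int_\Gamma T_j(\varphi_1(z))\,(G_\nu(z)-G_1(z))\,\dd z
\]
and the bound $|T_j|\le\rho_+^j$ on $E_{\rho_+}$.
\end{proof}

Let $e^{(1)}_N$ be the infimum of $d_W(\nu\boxplus\mu_2,\mu)$ over all probability measures $\nu$ on $I_1$ with at most $N$ atoms. Define $e_N^{(2)}$ symmetrically. The nodes and weights may depend on both inputs in any way.

\begin{theorem}[Optimal rate]\label{thm:rate}
Under Assumptions~\ref{ass}, $e_N^{(k)}=\rho_k^{-2N+o(N)}$. The rate is attained by the Gauss rule for $\mu_k$ in the variable $\varphi_k(x)$.
\end{theorem}

\begin{proof}
Let $k=1$, and let $\lambda$ be the image of $\mu_1$ under $\varphi_1$. Pull back the $N$-point Gauss rule of $\lambda$. Then $\Delta_j=0$ for $j<2N$, and always $|\Delta_j|\le2$. Proposition~\ref{prop:stab} gives the error bound $2C\rho_-^{-2N}$.

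For the converse, let $p$ be a real polynomial of degree at most $n$, with maximum modulus $\|p\|$ on $[-1,1]$. By Markov's inequality $\|p'\|\le n^2\|p\|$, we have $|p|\ge\|p\|/2$ on a subinterval of length $1/(2n^2)$. By (i), the density of $\lambda$ is at least $c(1-y^2)$. Thus
\begin{equation}\label{eq:nik}
\int p^2\,\dd\lambda\ge c\,n^{-4}\|p\|^2 .
\end{equation}
Given $\nu$ with at most $N$ atoms, choose $p$ of degree at most $N$, with $\|p\|=1$, such that $p\circ\varphi_1$ vanishes at the atoms. The Chebyshev coefficients of $p^2$ have modulus at most $2$. So~\eqref{eq:nik} gives $\max_{j\le2N}|\Delta_j|\ge cN^{-5}$, and the error is at least $cN^{-5}\rho_+^{-2N}$. Now let $\rho_\pm\to\rho_1$.
\end{proof}

\begin{remark}
By~\eqref{eq:density}, the same rule achieves this rate for the endpoints of the support and for the density at Chebyshev points, which form the output of~\cite{CY}. If $\mu_1=\mu_2$ and one rule $\nu$ is used for both inputs, Theorem~\ref{thm:rate} also holds for $d_W(\nu\boxplus\nu,\mu)$: take $Z=J+2\delta$ in the proof of Proposition~\ref{prop:stab}.
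\end{remark}

An algorithm may process its data in other ways than by convolving a discrete measure. In the worst case near $\mu_1$, this does not improve on the $2N$ moments used by the Gauss rule.

\begin{theorem}[Linear information]\label{thm:linear}
Let Assumptions~\ref{ass} hold, and fix $m\ge1$ and $0<\eta<1$. Let $\mathcal M$ be the set of probability measures $(1+\psi)\mu_1$ with $\|\psi\|_{C^m(I_1)}\le\eta$. Suppose that a deterministic algorithm approximates $\nu\boxplus\mu_2$ from $n$ real linear functionals of the density of $\nu$, possibly chosen adaptively. Then its worst-case error in $d_W$ over $\nu\in\mathcal M$ is at least $\rho_1^{-n-o(n)}$.
\end{theorem}

\begin{proof}
Run the algorithm on $\mu_1$. By counting dimensions, there is a nonzero polynomial $p$ of degree at most $n+1$ such that, for $\psi=p\circ\varphi_1$, the signed measure $\psi\mu_1$ has mass zero and is annihilated by the $n$ functionals used. Scale $p$ so that $\|\psi\|_{C^m}=\eta$. Markov's inequality gives $\|p\|\ge cn^{-2m}$.

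The algorithm returns the same output for $\mu_1$ and for $\nu=(1+\psi)\mu_1$. Since $\int\psi\,\dd(\nu-\mu_1)=\int p^2\dd\lambda$, inequality~\eqref{eq:nik} gives $\max_{j\le n+1}|\Delta_j(\nu)|\ge cn^{-2m-5}$. By Proposition~\ref{prop:stab}, one of the two errors is at least $cn^{-2m-5}\rho_+^{-n}$.
\end{proof}

The measures in $\mathcal M$ satisfy (i), but not necessarily (ii). They do satisfy (ii) if $m\ge2$, $\eta$ is small, and $G_1\circ J_1$ is analytic and injective near $\overline\D$, as for the semicircle and Marchenko--Pastur distributions. In that case $G_\nu\circ J_1$ is $C^1$-close to $G_1\circ J_1$ on $\overline\D$.

\section{A universal bound on the rate}\label{sec:main}

\begin{theorem}[Speed limit]\label{thm:main}
Under Assumptions~\ref{ass},
\[
\rho_1^{-2}+\rho_2^{-2}\ge\frac23 .
\]
Equality holds if and only if $\mu_1$ and $\mu_2$ are arcsine distributions on intervals of equal length.
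\end{theorem}

The proof compares two estimates. A fast rate forces the support of $\mu$ to be long relative to those of the inputs, while invertibility forces it to be short. Both estimates contain a term for the relative skewness of the inputs, and we must show that the gain in the first outweighs the loss in the second.

From now on $r=1/\sqrt3$. The second estimate rests on the next lemma, which is proved in Appendix~\ref{app:B}. Its case $t=t'=0$ is an instance of Goluzin's two-point distortion inequality; see~\cite[Chapter~4]{Duren}.

\begin{lemma}\label{lem:key}
Let $\Phi(v)=1/v+O(v)$ be meromorphic and injective in $\D$, with real coefficients. For $t,t'\in(-\frac12,\frac12)$, put
\[
\theta=\tfrac12+t,\qquad\theta'=\tfrac12+t',\qquad\alpha=r(1-t),\qquad\beta=r(1-t').
\]
Then
\[
\alpha+\frac1\alpha-\theta\,\Phi(\alpha)+\beta+\frac1\beta+\theta'\Phi(-\beta)\le2\sqrt3-2r(t+t')-\frac34(t^2+t'^2).
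\]
If $t=t'=0$ and equality holds, then $\Phi(v)=1/v-v$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale both inputs so that $b-a=4$, and put $c_k=(b_k-a_k)/4$. Define real numbers $\gamma_k,\gamma$ and functions $\Phi_k(v)=1/v+O(v)$ by
\begin{equation}\label{eq:Phi}
F_k(J_k(v))=c_k\Phi_k(v)+\gamma_k,\qquad F(J(v))=\frac1v+\gamma+O(v).
\end{equation}
By (ii), $\Phi_k$ is injective in $\D$. Put
\[
S=c_1+c_2,\qquad D=c_1-c_2,\qquad X=\gamma_1-\gamma_2 .
\]
Since $[a,b]\subset I_1+I_2$, we have $S\ge1$.

\emph{Step 1: an area estimate.}
The map $v_k=J_k^{-1}\circ u_k$ is injective from $\overline\D$ into $\D$. By~\eqref{eq:sub} and~\eqref{eq:Phi},
\[
v_k(v)=c_kv-c_k(\gamma-\gamma_k)v^2+O(v^3).
\]
So $v_k(\overline\D)$ has area at least $\pi c_k^2(1+2(\gamma-\gamma_k)^2)$.

Carleman's inequality~\cite{Carleman} states that if a bounded ring is conformally equivalent to $1<|z|<\rho$, then the area of its hole is at most $\rho^{-2}$ times the area enclosed by its outer boundary. Apply it to $\D\setminus v_k(\overline\D)=J_k^{-1}(\Omega_k\setminus I_k)$. This gives
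\begin{equation}\label{eq:carleman}
\rho_k^{-2}\ge c_k^2\big(1+2(\gamma-\gamma_k)^2\big).
\end{equation}
Adding the two inequalities and minimizing over $\gamma$, we obtain
\begin{equation}\label{eq:area}
2(\rho_1^{-2}+\rho_2^{-2})\ge 2(c_1^2+c_2^2)+\frac{4c_1^2c_2^2}{c_1^2+c_2^2}X^2=S^2+D^2+\frac{(S^2-D^2)^2}{2(S^2+D^2)}X^2 .
\end{equation}

\emph{Step 2: the length of the support.}
Put $\theta_k=1/F_k'(\omega_k(b))$ and $\theta_k'=1/F_k'(\omega_k(a))$. These numbers are positive by~\eqref{eq:nev}. By~\eqref{eq:edge}, we can write
\[
\theta_1=\tfrac12+t,\quad\theta_2=\tfrac12-t,\quad\theta_1'=\tfrac12+t',\quad\theta_2'=\tfrac12-t',\qquad|t|,|t'|<\tfrac12 .
\]
Then~\eqref{eq:sub} gives $b=\sum_k\big(\omega_k(b)-\theta_kF_k(\omega_k(b))\big)$. By~\eqref{eq:nev}, the function $x-\theta_kF_k(x)$ is convex on $(b_k,\infty)$. Its derivative vanishes at $\omega_k(b)$, so this point is its minimizer. The same argument applies at $a$, with concavity. Hence, for all $x_k>b_k$ and $x_k'<a_k$,
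\[
b\le\sum_k\big(x_k-\theta_kF_k(x_k)\big),\qquad a\ge\sum_k\big(x'_k-\theta'_kF_k(x'_k)\big).
\]
(For related variational formulas for spectral edges, see~\cite{Lehner}.)

Choose $x_k=J_k(\alpha_k)$ and $x_k'=J_k(-\beta_k)$, where $\alpha_k,\beta_k$ correspond to $\theta_k,\theta_k'$ as in Lemma~\ref{lem:key}. Subtracting the two bounds and applying the lemma to $\Phi_1$ and $\Phi_2$, we get
\begin{equation}\label{eq:length}
4\le2\sqrt3\,S-2rD(t+t')-X(t-t')-\frac38S\big((t+t')^2+(t-t')^2\big).
\end{equation}
Maximizing the right-hand side over $t+t'$ and $t-t'$ gives
\begin{equation}\label{eq:constraint}
\frac43D^2+X^2\ge3\sqrt3\,S\,(2r-S).
\end{equation}

\emph{Step 3: comparison.}
Put $U=\frac43-S^2\le\frac13$ and $Y=D^2$. If $Y>U$, then~\eqref{eq:area} gives the claim with strict inequality. So assume $0\le Y\le U\le\frac13$. Since $U=(2r-S)(2r+S)$ and
\[
\frac{3\sqrt3S}{2r+S}\ge\frac{3\sqrt3}{2r+1}>\frac{12}5,
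\]
inequality~\eqref{eq:constraint} yields $X^2\ge\frac{12}5U-\frac43Y\ge0$. The coefficient of $X^2$ in~\eqref{eq:area} increases with $S$, and $S\ge1$. Therefore
\[
2(\rho_1^{-2}+\rho_2^{-2})-\frac43\ge P(U):=Y-U+\frac{(1-Y)^2}{2(1+Y)}\Big(\frac{12}5U-\frac43Y\Big).
\]
The function $P$ is affine in $U$. We have $P(Y)\ge0$, with equality only if $Y=0$. At the other endpoint,
\[
6(1+Y)P(\tfrac13)=\tfrac25-\tfrac{24}5Y+\tfrac{82}5Y^2-4Y^3\ge\tfrac25-\tfrac{24}5Y+15Y^2>0,
\]
because $(24/5)^2<24$. Hence $P(U)\ge0$, which proves the inequality.

\emph{Step 4: equality.}
Equality forces $U=Y=0$, and then $X=0$ by~\eqref{eq:area}. Now~\eqref{eq:length} forces $t=t'=0$, and equality in Lemma~\ref{lem:key} for both inputs. So $F_k(J_k(v))=c_k(1/v-v)+\gamma_k$ with $c_1=c_2$. Since $F_k$ has no real zeros outside $I_k$, we have $\gamma_k=0$. Thus $\mu_k$ is the arcsine distribution on $I_k$. The converse is the case $q=1$ of Example~\ref{ex:KM}.
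\end{proof}

\begin{corollary}\label{cor:limit}
Let Assumptions~\ref{ass} hold. For all positive integers with $N_1+N_2\le2N$,
\[
\max\big\{e^{(1)}_{N_1},e^{(2)}_{N_2}\big\}\ge3^{-N-o(N)} .
\]
Unless the inputs are arcsine distributions of equal width, the right-hand side can be replaced by $c\,3^{-N}$, with $c=c(\mu_1,\mu_2)>0$.
\end{corollary}

\begin{proof}
In the arcsine case, use $\rho_1^2=\rho_2^2=3$ and $\min\{N_1,N_2\}\le N$. Otherwise, choose $0<s_k<\rho_k^{-2}$ with $s_1+s_2\ge\frac23$. Theorem~\ref{thm:rate} gives $e^{(k)}_{N_k}\ge c\,s_k^{N_k}$.

If $s_k^{N_k}<3^{-N}$ for both $k$, then $s_k<h(N_k/N)$ for the increasing function $h(x)=3^{-1/x}$. This is impossible, because $h(x)+h(2-x)\le\frac23$ for $0<x\le1$. For $x\ge0.55$ this follows from the concavity of $h$ on $[\frac12\log3,\infty)$. For smaller $x$ it follows from $h(0.4)+h(2)<0.65$ and $h(0.55)+h(1.6)<0.65$.
\end{proof}

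\section{Examples}\label{sec:examples}

In the first two examples, $\mu_1=\mu_2$ has support $[-2,2]$. Then $\omega_1=\omega_2=\omega$, and~\eqref{eq:sub} reads $z=2\omega-F_1(\omega)$. We write $\omega=v+1/v$ with $v\in\D$. On $\partial\Omega_1$ the point $z$ is real.

\begin{example}[Sharpness]\label{ex:KM}
For $0\le q\le1$, let both inputs be the Kesten--McKay distribution
\[
\dd\kappa_q(x)=\frac{(1+q)\sqrt{4-x^2}}{2\pi\big((1+q)^2-qx^2\big)}\,\dd x .
\]
Here $F_1(v+1/v)=1/v-qv$, which is injective in $\D$. So Assumptions~\ref{ass} hold. We have $z=1/v+(2+q)v$, so $\partial\Omega_1$ is the ellipse given by $|v|^{-2}=2+q$. Hence
\[
\rho_1^2=\rho_2^2=2+q .
\]
The map $\varphi_1$ is linear, so the ordinary Gauss rule has the optimal rate.

The case $q=1$ is the arcsine distribution. For $q<1$, the density is $\sqrt{4-x^2}$ times a positive analytic function, as required for the exponential bounds in~\cite{CY}. Letting $q\to1$ shows that the constant $3$ is sharp in that class too.

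The case $q=0$ is the semicircle. Its Gauss rule has nodes $2\cos(j\pi/(N+1))$ and coincides with the trapezoidal rule in the angle. So for two equal semicircles the trapezoidal rule has rate $2^{-N}$, counting distinct nodes, and no rule has a better rate.
\end{example}

\begin{example}[Invertibility is needed]\label{ex:noninv}
Lemma~\ref{lem:boundary}, Proposition~\ref{prop:stab}, Theorem~\ref{thm:rate} and~\eqref{eq:carleman} use (ii) only through a weaker property:
\begin{itemize}
\item[(ii$'$)] $G_k$ is injective in a neighborhood of $u_k(\overline\D)$.
\end{itemize}
For small $q>0$, let both inputs be $(\kappa_1-q\kappa_q)/(1-q)$. This is a probability measure that satisfies (i), and
\[
F_1(v+1/v)=\Big(\frac1v-v\Big)(1-qv^2),\qquad z=\frac1v+(3+q)v-qv^3 .
\]
Write $v=|v|e^{i\tau}$. Since $\im z$ and $\im\omega$ have the same sign, the points of $u_1(\overline\D)$ satisfy
\[
|v|^{-2}\ge3+q-q|v|^2(1+2\cos2\tau),
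\]
with equality on $u_1(\partial\D)$. For small $q$ they lie in $|v|\le0.8$, and $F_1(v+1/v)$ is injective in $|v|<0.9$. So (ii$'$) holds.

By the implicit function theorem, $\partial\Omega_1$ is given by $|v|=e^{-s(\tau)}$, where
\[
e^{2s(\tau)}=3+\tfrac23q(1-\cos2\tau)+O(q^2),\qquad s'(\tau)=O(q).
\]
The number $2\pi/\log\rho_1$ is the least Dirichlet energy of a function on the ring with boundary values $0$ and $1$. The test function $-\log|v|/s(\tau)$ gives
\[
\frac1{\log\rho_1}\le\frac1{2\pi}\int_0^{2\pi}\frac{1+s'(\tau)^2/3}{s(\tau)}\,\dd\tau,\qquad\text{so}\qquad\rho_1^2=\rho_2^2\ge3+\tfrac23q-O(q^2)>3 .
\]
Thus Theorem~\ref{thm:main} and Corollary~\ref{cor:limit} fail without (ii). Under (i) and (ii$'$) a weaker limit remains: \eqref{eq:carleman} gives $\rho_1^{-1}+\rho_2^{-1}\ge S\ge1$, so $\max_ke_N^{(k)}\ge4^{-N-o(N)}$.
\end{example}

\begin{example}[A long uniform distribution]
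Let $\mu_1$ be uniform on $[-L,L]$ and let $\mu_2$ be the semicircle distribution on $[-2,2]$. For $L=10$ this is the last experiment in~\cite{CY}, where the contour had to be moved closer to the support.

Here $z=\omega_1+G_1(\omega_1)$ and $|\im G_1|<\pi/(2L)$. So $\Omega_1$ lies in the strip $|\im\omega|<\pi/(2L)$. Bounding the Dirichlet energy along vertical segments above and below $I_1$ gives $2\pi/\log\rho_1\ge8L^2/\pi$. Hence
\[
e_N^{(1)}\ge\exp\Big(-\frac{\pi^2N}{2L^2}-o(N)\Big).
\]
For $L=10$, every rule asymptotically needs more than $46$ nodes per decimal digit.
\end{example}

\section{Conclusions}\label{sec:conclusions}

Under Assumptions~\ref{ass}, the optimal rate of quadrature for each input of a free additive convolution is a conformal invariant, and the slower of the two rates is never better than $3^{-N}$. The optimal rule depends on $\Omega_k$, and hence on the answer, so it is a benchmark for algorithms and not an algorithm itself.

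Three questions remain open. First, we bound the error caused by each input separately; two rules designed jointly might make these errors cancel in part for a given pair. Second, we do not know the sharp constant under (ii$'$), which lies in $(3,4]$ by Example~\ref{ex:noninv}. Third, we have not treated free multiplicative convolution.

\appendix

\section{Proof of Lemma~\ref{lem:boundary}}\label{app:A}

The function $F_k$ is injective near the compact set $u_k(\overline\D)$. So $H(p)=F_1^{-1}(p)+F_2^{-1}(p)-p$ is meromorphic near $F(J(\overline\D))$, and $H\circ F\circ J=J$ on $\overline\D$ by~\eqref{eq:sub}. With all derivatives of $F_k$ evaluated at $\omega_k(z)$,
\[
H'(F(z))=\frac1{F_1'}+\frac1{F_2'}-1=\frac{1-(F_1'-1)(F_2'-1)}{F_1'F_2'},\qquad H''(F(z))=-\sum_k\frac{F_k''}{(F_k')^3}.
\]

Let $z\in(a,b)$, approached from above, and put $h_k=\int|\omega_k(z)-x|^{-2}\dd\sigma_k(x)$. The density of $\mu$ is positive at $z$, so $\im F(z)>0$. By~\eqref{eq:sub} and~\eqref{eq:nev},
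\[
\im F=(1+h_k)\im\omega_k=\im\omega_1+\im\omega_2 .
\]
Hence $\im\omega_k>0$ and $h_1h_2=1$. The argument of $(\omega_k-x)^{-2}$ is not constant on $I_k$, so $|F_k'-1|<h_k$. Thus $H'(F(z))\ne0$. By the inverse function theorem and symmetry, $F\circ J$ extends conformally near each point of $\partial\D\setminus\{\pm1\}$.

By continuity, $h_1h_2=1$ at $z=b$ too. There $\omega_k$ is real and $F_k'=1+h_k$. So $H'(F(b))=0$, which is~\eqref{eq:edge}. Moreover $F_k''<0$ there, so $H''(F(b))>0$. We can therefore write $H-b=\chi^2$ with $\chi$ conformal near $F(b)$. Since $J(v)-b=\frac{b-a}4(v-1)^2/v$, we have
\[
\chi(F(J(v)))=\pm\tfrac12\sqrt{b-a}\,\frac{v-1}{\sqrt v}
\]
with a fixed sign, for $v\in\D$ near $1$. So $F\circ J$ extends conformally near $1$. The endpoint $a$ is treated in the same way.

Finally, $F\circ J$ is injective on $\overline\D$. Indeed, $J$ identifies only conjugate points of $\partial\D$, and at two such points $\im(F\circ J)$ has opposite signs. Being also locally injective, $F\circ J$ is injective on a larger disk. The same then holds for $\mathcal G=1/(F\circ J)$ and $u_k=F_k^{-1}\circ F\circ J$.\qed

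\section{Proof of Lemma~\ref{lem:key}}\label{app:B}

\begin{theorem}[{Grunsky inequality~\cite[Section~4.3]{Duren}}]\label{thm:grunsky}
Let $\Phi(v)=1/v+O(v)$ be meromorphic and injective in $\D$, and write
\[
\log\frac{\Phi(v)-\Phi(w)}{1/v-1/w}=-\sum_{m,n\ge1}g_{mn}w^mv^n .
\]
Then $\sum_nn\,\big|\sum_mg_{mn}w^m\big|^2\le\sum_n|w|^{2n}/n$ for every $w\in\D$.
\end{theorem}

Replacing $\Phi(v)$ by $-\Phi(-v)$ exchanges the roles of $t$ and $t'$. So we may assume $d:=t-t'\ge0$, and then $\beta-\alpha=rd\ge0$. We compare $\Phi$ with $\Phi_0(v)=1/v-v$. A direct computation gives
\begin{equation}\label{eq:gain}
\alpha+\frac1\alpha-\theta\Phi_0(\alpha)=\sqrt3-2rt-K(t)t^2,\qquad K(t)=r\Big(1+\frac3{2(1-t)}\Big),
\end{equation}
and the same identity holds for $\beta,\theta',t'$. Note that
\begin{equation}\label{eq:K}
K\ge2r>\tfrac34+\tfrac25\ \text{ on }(-\tfrac12,\tfrac12),\qquad K\ge\tfrac52r>\tfrac34+\tfrac23\ \text{ on }[0,\tfrac12).
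\end{equation}
It remains to bound the amount by which the left-hand side of the lemma exceeds its value for $\Phi_0$, namely
\[
\mathcal E=\theta\Phi_0(\alpha)+\theta'\Phi_0(\beta)-\theta\Phi(\alpha)+\theta'\Phi(-\beta).
\]
Define
\begin{gather*}
\Sigma=\Phi_0(\alpha)+\Phi_0(\beta)=\frac{(\alpha+\beta)(1-\alpha\beta)}{\alpha\beta},\qquad M=d+\theta'\Sigma\beta,\\
A=r\theta'\frac{\alpha+\beta}\alpha,\qquad B=\frac{(A-\alpha)^2}{1-\alpha^2}+\frac{A^2\beta^2}{1-\beta^2}.
\end{gather*}

\paragraph{Claim 1:} $\mathcal E\le\alpha Bd^2/(4M)$.

\begin{proof}
Define real numbers $\xi_n$ by
\[
\frac{\Phi(v)-\Phi(\alpha)}{\Phi_0(v)-\Phi_0(\alpha)}=\exp\Big(-\sum_{n\ge1}\frac{\xi_n(-v)^n}n\Big).
\]
We have $\Phi_0(v)-\Phi_0(\alpha)=(1/v-1/\alpha)(1+\alpha v)$. So Theorem~\ref{thm:grunsky} with $w=\alpha$ says that $\sum(\alpha^n+\xi_n)^2/n\le\sum\alpha^{2n}/n$, that is,
\begin{equation}\label{eq:xi}
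\sum_{n\ge1}\frac{\xi_n\alpha^n}n\le-\frac12\sum_{n\ge1}\frac{\xi_n^2}n .
\end{equation}
Expanding at $v=0$ gives $\Phi(\alpha)=\Phi_0(\alpha)-\xi_1$. Evaluating at $v=-\beta$ and using $e^{-x}\ge1-x$ gives
\[
\Phi(\alpha)-\Phi(-\beta)\ge\Sigma\,\Big(1-\sum_{n\ge1}\frac{\xi_n\beta^n}n\Big).
\]
Since $\theta\Phi(\alpha)-\theta'\Phi(-\beta)=d\,\Phi(\alpha)+\theta'(\Phi(\alpha)-\Phi(-\beta))$, it follows that
\[
\mathcal E\le d\xi_1+\theta'\Sigma\sum_{n\ge1}\frac{\xi_n\beta^n}n=\frac M\alpha\sum_{n\ge1}\frac{\xi_n\alpha^n}n+\sum_{n\ge2}\frac{\xi_np_n}n,
\]
where $p_n=\theta'\Sigma\beta(\beta^{n-1}-\alpha^{n-1})-d\alpha^{n-1}$. Using~\eqref{eq:xi} and completing squares,
\begin{equation}\label{eq:E}
\mathcal E\le-\frac M{2\alpha}\sum_{n\ge1}\frac{\xi_n^2}n+\sum_{n\ge2}\frac{\xi_np_n}n\le\frac\alpha{2M}\sum_{n\ge2}\frac{p_n^2}n\le\frac\alpha{4M}\sum_{n\ge2}p_n^2 .
\end{equation}
The generating function of the $p_n$ is
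\[
\sum_{n\ge2}p_nz^{n-2}=d\Big(\frac{A(1-\alpha\beta)}{(1-\alpha z)(1-\beta z)}-\frac\alpha{1-\alpha z}\Big)=d\Big(\frac{A-\alpha}{1-\alpha z}+\frac{z-\alpha}{1-\alpha z}\cdot\frac{A\beta}{1-\beta z}\Big).
\]
The last two terms are orthogonal in the Hardy space $H^2(\D)$, because the first is a multiple of the reproducing kernel at $\alpha$ and the second vanishes at $\alpha$. The factor $(z-\alpha)/(1-\alpha z)$ has modulus one on $\partial\D$. Hence $\sum p_n^2=d^2B$.
\end{proof}

\paragraph{Claim 2:} $0\le A\le2r\theta$, \quad $\dfrac{\theta\alpha^3}{1-\alpha^2}\le\dfrac14$, \quad and \quad $\dfrac{\alpha A^2\beta^2}{1-\beta^2}\le\dfrac\theta3$.

\begin{proof}
The quantity $\alpha A=\frac13\theta'(3-\theta-\theta')$ increases with $\theta'\in[0,\theta]$ and equals $2r\theta\alpha$ at $\theta'=\theta$. This gives the first bound. Next,
\begin{equation}\label{eq:alpha}
1-\alpha^2=\tfrac14+\theta-\tfrac13\theta^2\ge\tfrac14+\tfrac23\theta,
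\end{equation}
so $(1-\alpha^2)^2\ge\frac23\theta$. Therefore
\[
\Big(\frac{\theta\alpha^3}{1-\alpha^2}\Big)^2\le\frac1{18}\,\theta\Big(\frac32-\theta\Big)^6\le\frac1{18}\cdot\frac3{14}\Big(\frac97\Big)^6<\frac1{16}.
\]
This is the second bound. It holds for $\theta',\beta$ as well, and so does~\eqref{eq:alpha}. The third bound follows from it, because $\alpha A^2=A\cdot\alpha A\le2r\theta\cdot2r\theta'\beta$.
\end{proof}

We now distinguish two cases.

\emph{Case $t\ge0$.} Here $\alpha\le r\le2r\theta$, so $|A-\alpha|\le2r\theta$ and $1-\alpha^2\ge\frac23$. Also $\alpha\theta=r\theta(\frac32-\theta)\le\frac9{16}r$. By Claim~2,
\[
\alpha B\le2\alpha\theta^2+\tfrac13\theta\le\big(\tfrac98r+\tfrac13\big)\theta\le\theta .
\]
Since $\Phi_0(\alpha)\ge2r>\beta$, we have $\Sigma\beta=\beta\Phi_0(\alpha)+1-\beta^2\ge1$, and so $M\ge\theta$. Claim~1 and the Cauchy--Schwarz inequality give
\[
\mathcal E\le\tfrac14(t-t')^2\le\tfrac23t^2+\tfrac25t'^2 .
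\]

\emph{Case $t<0$.} Here $0\le A\le2r\theta<\alpha$, so Claim~2 gives $\theta\alpha B\le\frac14+\frac13\theta^2\le\frac13$. Since $|t'|=\frac12-\theta'$ and $\theta<\frac12$, we have
\[
d=\theta-\theta'\le2\theta|t'|\le|t'| .
\]
From $\Phi_0(\alpha)\ge\Phi_0(\beta)$ we get $\Sigma\beta\ge2(1-\beta^2)$. By~\eqref{eq:alpha} for $\beta$,
\[
|t'|+\theta'\Sigma\beta\ge\tfrac12-\tfrac12\theta'+\tfrac43\theta'^2>\tfrac7{16}.
\]
Hence $d/M\le|t'|/(|t'|+\theta'\Sigma\beta)\le\frac{16}7|t'|$. Claim~1 gives
\[
\mathcal E\le\frac{\alpha B}4\cdot2\theta|t'|\cdot\frac{16}7|t'|\le\frac8{21}t'^2\le\frac25t'^2 .
\]

In both cases, \eqref{eq:gain} and~\eqref{eq:K} yield the inequality of the lemma. Finally, let $t=t'=0$. Then all $p_n$ vanish, and equality means $\mathcal E=0$. By~\eqref{eq:E} all $\xi_n$ vanish, so $\Phi=\Phi_0$.\qed

\end{document}
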